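# Distinguishing All States of a Random Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kudler-Flam, Narovlansky and Ryu computed how well two independent random states can be distinguished on a subsystem $A$, when the dimensions of $A$ and its complement $B$ grow with $d_A/d_B\to c\in(0,\infty)$. In the same limit, we prove formulas that hold simultaneously for all pairs of states, pure or mixed, of a Haar random code subspace of dimension $k$, and we determine how large $k$ can be. For the trace distance, the fidelity, and the Petz ($0<\alpha<1$) and sandwiched ($\frac12\le\alpha<1$) Rényi relative entropies, the formulas hold uniformly if and only if $k=o(d_Ad_B)$. For $c<1$, the relative entropy formula holds uniformly if and only if $d_B-d_A-k\to\infty$. For $c<1$ and orders $\alpha>1$, the threshold for this difference is asymptotically $(\alpha-1)H(c)d_B/\log d_B$, where $H$ is the binary entropy. For pure states with squared overlap $t$, we express the fidelity in elementary functions. It equals $(1-c(1-t)/4)^2$ for $c\le1$, and for $0<t<1$ it has a transition at $c=1/t$.

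## 1 Introduction and summary of results

How much a subsystem reveals about the whole state is a basic question in quantum information, in thermalization and in black hole physics. Random states give a setting where it can be answered exactly. In applications, however, the random object is usually a whole subspace, such as a quantum code or a space of black hole microstates. Once the subspace is drawn, all its superpositions and mixtures are legitimate states. These states are correlated, and some of them may be very atypical.

The known formulas concern one pair of states chosen in advance. Kudler-Flam, Narovlansky and Ryu [1], extending Refs. [2–4], obtained the large-dimension values of the standard distinguishability measures for two independent states. They gave the fidelity as an integral, and the sandwiched Rényi relative entropy at integer orders and for extreme values of $c$. For independent states at finite size, the mean root fidelity [5] and the mean and variance of the relative entropy [6, 7] are known exactly. Kudler-Flam and Rath [8] treated the relative entropy of a fixed pair of code states by the replica method and found its dependence on their overlap.

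Statements about all states of a random subspace have a separate history, based on concentration of measure [9, 10]. The closest is the work of Hayden and Winter [11] on channels that nearly preserve, or nearly erase, all distances between pure states. These behaviors correspond to the extremes $c\to\infty$ and $c\to0$. We treat fixed $c$, include mixed states, and find the code size at which each formula stops being uniformly valid.

In Section 2, we recall the measures and describe their limits by free Poisson operators. In Section 3, we evaluate the limits for pure states with squared overlap $t$. The case $t=0$ is that of Ref. [1]. We find a series for the Petz entropies and an elementary formula for the fidelity. At $t=0$, we also continue the sandwiched entropies to real orders, a step left open in Ref. [1].

In Section 4, we prove the main results. With $m=d_B-d_A+2-k$ and any fixed $\delta>0$, they are as follows.

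| Measure | Uniform over the code if | Not uniform if |
|---|---|---|
| Trace distance, fidelity, Petz ($0<\alpha<1$), sandwiched ($\frac12\le\alpha<1$) | $k=o(d_Ad_B)$ | otherwise |
| Relative entropy, $c<1$ | $m\to\infty$ | otherwise |
| Petz and sandwiched, $\alpha>1$, $c<1$ | $m\ge(\alpha-1+\delta)\frac{H(c)d_B}{\log d_B}$ | $m\le(\alpha-1-\delta)\frac{H(c)d_B}{\log d_B}$ |

For fixed $m\ge1$, the relative entropy of the maximally mixed code state with respect to the worst pure state exceeds the predicted value by $H(c)/(cm)$ in the limit.

In Section 5, we apply the results to the random-isometry model of black hole microstates. Appendix A contains the estimate on small Schmidt coefficients behind the last two rows of the table.

## 2 Distinguishability measures and random codes

### 2.1 Review of the measures

Write $\tau=\mathrm{Tr}/d_A$ and $\|a\|_p=\tau(|a|^p)^{1/p}$, and let $\|a\|$ be the operator norm. We represent states $\rho,\sigma$ by their *densities* $a=d_A\rho$ and $b=d_A\sigma$. The trace distance and relative entropy are
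$$T=\tfrac12\|a-b\|_1,\qquad D=\tau(a\log a-a\log b).$$
The Petz and sandwiched Rényi relative entropies are $D_\alpha=\frac{\log Q_\alpha}{\alpha-1}$ and $\tilde D_\alpha=\frac{\log\tilde Q_\alpha}{\alpha-1}$, where
$$Q_\alpha=\tau(a^\alpha b^{1-\alpha}),\qquad \tilde Q_\alpha=\tau\Big[\big(b^{\frac{1-\alpha}{2\alpha}}ab^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big].$$
The Uhlmann fidelity is $F=\tilde Q_{1/2}^2$. These definitions make sense in any von Neumann algebra with a tracial state $\tau$.

We use the following facts about matrices [12–14]. The functions $Q_\alpha$ for $0<\alpha<1$ and $\tilde Q_\alpha$ for $\frac12\le\alpha<1$ are jointly concave. Also,
$$\tilde Q_\alpha\ge Q_\alpha\ge1-T\quad(0<\alpha<1),\qquad \tilde D_\alpha\ge-\log(1-T^2)\quad(\alpha\ge\tfrac12),\tag{2.1}$$
$$\|a^\theta-b^\theta\|_{1/\theta}\le\|a-b\|_1^\theta\quad(0<\theta\le1).\tag{2.2}$$

### 2.2 Random codes and their limit

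Throughout, $d_A,d_B\to\infty$ with $d_A/d_B\to c\in(0,\infty)$, and $d=d_Ad_B$. Random quantities converge in probability, and "w.h.p." means with probability tending to one.

A random code is a Haar random isometry $V:\mathbb C^k\to\mathbb C^{d_A}\otimes\mathbb C^{d_B}$, where $2\le k\le d$ may depend on the dimensions. A code state $\omega$ has reduced density
$$W(\omega)=d_A\,\mathrm{Tr}_B\,V\omega V^\dagger .$$
We use the same letter for a unit vector and its projection. One can take $V=G(G^\dagger G)^{-1/2}$, where $G$ has independent complex Gaussian entries of variance $1/d$. If $k=o(d)$, then $\|G^\dagger G-1\|\to0$.

For *fixed* $k$, the standard limit theorem for Wishart matrices applies [15, 16]. The matrices $W(h)$, for $h\in M_k$, have bounded norm w.h.p. Their mixed moments converge to those of free Poisson operators $\Lambda(h)$, in a von Neumann algebra with a faithful tracial state:
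$$\tau\big(\Lambda(h_1)\cdots\Lambda(h_n)\big)=\sum_{\pi\in NC_n}\ \prod_{\{i_1<\dots<i_j\}\in\pi}c^{\,j-1}\,\mathrm{Tr}(h_{i_1}\cdots h_{i_j}).\tag{2.3}$$
Here $NC_n$ is the set of noncrossing partitions. This is the planar sum used in Refs. [1, 8].

The map $\Lambda$ is linear and positive, and $\|\Lambda(h)-\mathrm{Tr}\,h\|_2^2=c\,\mathrm{Tr}\,h^2$ for Hermitian $h$. For pure $\psi$, the law of $\Lambda(\psi)$ is the Marchenko–Pastur law $\mu_c$ of mean one. By convexity, for $c<1$ and every state $\omega$,
$$(1-\sqrt c)^2\le\Lambda(\omega)\le(1+\sqrt c)^2.\tag{2.4}$$

For a measure $\Delta$, define the predicted value and the worst error over the code by
$$\Delta^c(\omega,\omega')=\Delta\big(\Lambda(\omega),\Lambda(\omega')\big),\qquad \mathcal E(\Delta)=\sup_{\omega,\omega'}\big|\Delta\big(W(\omega),W(\omega')\big)-\Delta^c(\omega,\omega')\big|.$$
A random code is the restriction of a random code of any larger dimension. We may therefore enlarge $k$ when bounding $\mathcal E$ from above, and reduce $k$ when bounding it from below.

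## 3 Distinguishing pure states

In this section, $a=\Lambda(\psi)$, $b=\Lambda(\phi)$ and $t=|\langle\psi|\phi\rangle|^2$. Our tool is a case of the operator-valued $R$-transform [16].

**Lemma 1.** *Let $X\in M_2\otimes M_k$ and $L=(\mathrm{id}\otimes\Lambda)(X)$. For $Z\in M_2$ with $\|Z^{-1}\|$ small, $\mathcal G=(\mathrm{id}\otimes\tau)(Z+L)^{-1}$ satisfies*
$$\mathcal G^{-1}=Z+(\mathrm{id}\otimes\mathrm{Tr})\big[X(1+c\,\mathcal GX)^{-1}\big].\tag{3.1}$$

*Proof.* Expand in powers of $L$, insert (2.3), and sort the partitions by the block containing the first $L$. Each gap in this block sums to $\mathcal G$, as does the part after the block. Thus
$$\mathcal G=Z^{-1}+Z^{-1}\sum_{j\ge1}(-1)^jc^{j-1}(\mathrm{id}\otimes\mathrm{Tr})\big[X(\mathcal GX)^{j-1}\big]\,\mathcal G,$$
which is (3.1). ∎

### 3.1 Petz Rényi relative entropy and relative entropy

Define polynomials $P_n$ of degree $n$, and numbers $p_n(\gamma)$, by
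$$\frac{1-cw}{(1-w)(1-cw)+\lambda w}=\sum_{n\ge0}P_n(\lambda)(-\sqrt c\,w)^n,\qquad p_n(\gamma)=\int\lambda^\gamma P_n\,d\mu_c.\tag{3.2}$$
These polynomials are familiar from the study of Wishart fluctuations [17].

**Proposition 2.** *If $0<\alpha<1$, or if $\alpha>1$ and $c<1$, then*
$$Q^c_\alpha(\psi,\phi)=\sum_{n\ge0}t^n\,p_n(\alpha)\,p_n(1-\alpha).\tag{3.3}$$
*If $c<1$, then*
$$D^c(\psi,\phi)=(1-t)\Big[1+\frac c2+\Big(\frac1c-1\Big)\log(1-c)\Big].\tag{3.4}$$

The term $n=0$ of (3.3) is the formula of Ref. [1]. Equation (3.4) was found in Ref. [8].

*Proof.* In Lemma 1 take $X=\mathrm{diag}(\psi,\phi)$ and $Z=\begin{pmatrix}x&-1\\0&x'\end{pmatrix}$, with $x,x'$ large. Then $\mathcal G=\begin{pmatrix}g&q\\0&g'\end{pmatrix}$, where $q=\tau[(x+a)^{-1}(x'+b)^{-1}]$. Put $w=g/(1+cg)$ and $w'=g'/(1+cg')$. The entries of (3.1) give
$$x=\frac{(1-w)(1-cw)}{w},\qquad \frac{q}{gg'}=\frac1{1-ct\,ww'},$$
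and the analogous equation for $x'$.

The left side of (3.2) is $1/[g(x+\lambda)]$. Comparing coefficients therefore gives $\tau[P_n(a)P_l(b)]=\delta_{nl}t^n$. At $t=1$, this says that the $P_n$ form an orthonormal basis of $L^2(\mu_c)$. Expanding $\lambda^\alpha$ and $\lambda^{1-\alpha}$ in this basis proves (3.3).

Since $\lambda=1+\sqrt cP_1$, the quantity $\tau(a\log b)$ is affine in $t$. Hence $D^c$ is $1-t$ times its value at $t=0$. That value is $\int(\lambda-1)\log\lambda\,d\mu_c$, which is the bracket in (3.4) [2, 6]. ∎

### 3.2 Uhlmann fidelity

The root fidelity is the sum of the singular values of a product of two correlated Gaussian matrices, up to normalization. Akemann and Strahov [18] found the joint law of these singular values at finite size. The following evaluation appears to be new.

**Theorem 3.** *Let $0<t<1$, and put*
$$f_-=1-\frac{c(1-t)}4,\qquad f_+=\sqrt t+\frac{1-t}{4c\sqrt t}.$$
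*Then*
$$\sqrt{F^c(\psi,\phi)}=\begin{cases}f_-,&c\le1,\\[2pt] \dfrac1\pi\Big[f_-\Theta_*+f_+\Phi_*+\dfrac{1+c}{2c}\sqrt{(c-1)(1-ct)}\Big],&1<c<1/t,\\[6pt] f_+,&c\ge1/t,\end{cases}\tag{3.5}$$
*where $\Theta_*=\arccos\frac{c+ct-2}{c(1-t)}$ and $\Phi_*=\arccos\frac{1+t-2ct}{1-t}$. The cases $t=0,1$ follow by continuity.*

*Proof.* Let $C=b^{1/2}ab^{1/2}$ and $M(y)=\tau[C(y^2+C)^{-1}]$. Then $\sqrt{F^c}=\frac2\pi\int_0^\infty M\,dy$.

*The resolvent.* Choose phases so that $\langle\psi|\phi\rangle=\sqrt t$. Apply Lemma 1 with $Z=y$ large and $X=\begin{pmatrix}0&-\psi\\ \phi&0\end{pmatrix}$. The pairs $(a,b)$ and $(b,a)$ have the same law, so
$$\mathcal G=\begin{pmatrix}g&v\\-v&g\end{pmatrix},\qquad yg=1-M,\qquad v=\tau[a(y^2+ba)^{-1}]>0.$$
Write $X=UU'^\dagger$, where $U$ has columns $|1\rangle|\psi\rangle,|2\rangle|\phi\rangle$ and $U'$ has columns $-|2\rangle|\psi\rangle,|1\rangle|\phi\rangle$. Then
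$$X(1+c\mathcal GX)^{-1}=U(1+cU'^\dagger\mathcal GU)^{-1}U'^\dagger,\qquad U'^\dagger\mathcal GU=\begin{pmatrix}v&-\sqrt t\,g\\ \sqrt t\,g&v\end{pmatrix}.$$
With $\nu=c^2t$ and $R=(1+cv)^2+\nu g^2$, equation (3.1) becomes
$$\frac g{g^2+v^2}=y+\frac{ctg}R,\qquad\frac v{g^2+v^2}=\frac{1+cv}R.$$
Put $w=v/(1+cv)$. The second equation gives $g^2=\frac{w(1-w)}{(1-cw)^2(1-\nu w)}$, and the first then gives
$$1-M=\frac{(1-w)(1-ctw)}{1-\nu w^2},\qquad y=\frac{(1-cw)(1-ctw)}{1-\nu w^2}\sqrt{\frac{(1-w)(1-\nu w)}w}.\tag{3.6}$$

So far (3.6) holds for small $w>0$. Let $w_*=\min(1,1/c,1/\nu)$. On $(0,w_*)$ the function $y(w)$ is positive and analytic, with limits $\infty$ at $0$ and $0$ at $w_*$. Since $M$ is analytic for $y>0$, (3.6) holds on the whole interval. As $yM\to0$ at both ends, integration by parts gives
$$\pi\sqrt{F^c}=\int_{w=0}^{w_*}2y\,dM.$$

*The integral.* Define $\Theta,\Phi\in[0,\pi]$ by
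$$\sin^2\frac\Theta2=\frac{w(1-\nu w)}{1-\nu w^2},\qquad\sin^2\frac\Phi2=\frac{\nu w(1-w)}{1-\nu w^2}.$$
The corresponding squared cosines are $\frac{1-w}{1-\nu w^2}$ and $\frac{1-\nu w}{1-\nu w^2}$. Substitution shows that $\sin\Phi=c\sqrt t\sin\Theta$ and
$$M=\sin^2\frac\Theta2+\frac1c\sin^2\frac\Phi2,\qquad y\sin\Theta=1+\cos\Theta\cos\Phi-\frac{c(1+t)}2\sin^2\Theta.$$
In particular, $2\,dM=\sin\Theta\,(d\Theta+\sqrt t\,d\Phi)$. The relation $\cos\Phi\,d\Phi=c\sqrt t\cos\Theta\,d\Theta$ now separates the two variables:
$$2y\,dM=\Big[1+ct\cos^2\Theta-\frac{c(1+t)}2\sin^2\Theta\Big]d\Theta+\Big[\sqrt t+\frac{2\cos^2\Phi-(1+t)\sin^2\Phi}{2c\sqrt t}\Big]d\Phi.$$
The primitive that vanishes at $w=0$ is
$$f_-\Theta+f_+\Phi+\tfrac14\sin\Theta\,\big[c(1+3t)\cos\Theta+(3+t)\cos\Phi\big].$$

For $c\le1$, we have $w_*=1$ and the endpoint is $(\Theta,\Phi)=(\pi,0)$. For $c\ge1/t$, we have $w_*=1/\nu$ and the endpoint is $(0,\pi)$. In between, $w_*=1/c$ and the endpoint is $(\Theta_*,\Phi_*)$. There the bracket equals $(1+c)(1-t)$, and $\sin\Theta_*=\frac{2\sqrt{(c-1)(1-ct)}}{c(1-t)}$. This proves (3.5). ∎

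The fidelity is not analytic at $c=1/t$. If it were, the expression $f_+$ would remain valid down to $c=1$, where $f_+-f_-=(1-\sqrt t)^3/(4\sqrt t)\ne0$.

Independent states do not show this transition. At $t=0$ we obtain $\sqrt{F^c}=1-c/4$ for $c\le1$, and
$$\sqrt{F^c}=\frac2\pi\Big(1-\frac c4\Big)\arcsin\frac1{\sqrt c}+\frac{(2+c)\sqrt{c-1}}{2\pi c}\qquad(c>1).$$
This reproduces the value $F^c=9/16$ at $c=1$ [3] and the large-$c$ behavior $F^c\sim64/(9\pi^2c)$ [1].

### 3.3 Sandwiched Rényi relative entropy

Let $s=(1-\alpha)/\alpha$, and define
$$\Psi(u)=\int\frac{\lambda^s}{u+\lambda^s}\,d\mu_c,\qquad\Xi(u)=\frac{1-(1-c\Psi(u))^{\alpha+1}}{c(\alpha+1)}.$$
Write $\Xi(u)=\sum_{j\ge1}\xi_ju^{-j}$ for large $u$.

**Proposition 4.** *Let $t=0$. Assume $0<\alpha<1$, or $\alpha>1$ and $c<1$. For noninteger $\alpha$,*
$$\tilde Q^c_\alpha(\psi,\phi)=\frac{\sin\pi\alpha}\pi\int_0^\infty u^{\alpha-1}\Big[\Xi(u)-\sum_{1\le j<\alpha}\xi_ju^{-j}\Big]du.$$
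*For integer $\alpha$, the value is $(-1)^{\alpha+1}\xi_\alpha$.*

*Proof.* We obtain fractional moments from the $S$-transform, following Haagerup and Möller [19]. At $t=0$, the operators $a$ and $b$ are free by (2.3), and $a$ has $S$-transform $1/(1+cz)$. Let $C=b^{s/2}ab^{s/2}$. Multiplicativity of the $S$-transform gives
$$\tau[C(y+C)^{-1}]=\Psi(u)\quad\text{at}\quad y=u(1-c\Psi(u))$$
for large $u$. Since $c\Psi<1$, this extends analytically to all $u>0$. Hence, for $0<\gamma<1$,
$$\tau(C^\gamma)=-\frac{\sin\pi\gamma}{\pi\gamma}\int_0^\infty u^\gamma(1-c\Psi)^\gamma\,\Psi'\,du=\frac{\sin\pi\gamma}\pi\int_0^\infty u^{\gamma-1}\,\frac{1-(1-c\Psi)^{\gamma+1}}{c(\gamma+1)}\,du.$$

At fixed $s$, the left side is analytic for $\mathrm{Re}\,\gamma>0$. To continue the right side, subtract the first $J$ terms of the large-$u$ expansion on $[1,\infty)$, and add back $\sum_{j\le J}\xi_j(\gamma)/(j-\gamma)$. For $J<\gamma<J+1$, this is the same as subtracting those terms on all of $(0,\infty)$. Let $\gamma\to\alpha$. At an integer, only the pole survives the factor $\sin\pi\gamma$. ∎

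### 3.4 Trace distance

The nonzero eigenvalues of $\psi-\phi$ are $\pm\sqrt{1-t}$. Linearity of $\Lambda$ therefore gives
$$T^c(\psi,\phi)=\sqrt{1-t}\;T_0(c),\tag{3.7}$$
where $T_0(c)\in(0,1)$ is the known value for independent states [1, 4]:
$$T_0(c)=\frac{(1+c)\sqrt{c(2-c)}+(4c-2)\arcsin\sqrt{c/2}}{2\pi c}\quad(c\le2),\qquad T_0(c)=1-\frac1{2c}\quad(c\ge2).$$

## 4 Distinguishing all states of a code

### 4.1 Trace distance, fidelity and orders below one

**Theorem 5.** *Let $c\in(0,\infty)$. Let $\Delta$ be $T$, $F$, $D_\alpha$ with $0<\alpha<1$, or $\tilde D_\alpha$ with $\frac12\le\alpha<1$. Then $\mathcal E(\Delta)\to0$ if and only if $k=o(d_Ad_B)$.*

The mixed states form a set of dimension $k^2-1$, which is too large for a direct net argument. We instead control all subcodes of bounded dimension, and show that the small eigenvalues of a code state contribute only a multiple of the identity.

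Call a function $\Delta(a,b)$ of two densities *regular* if it has the following properties.

1. On each set $\|a\|,\|b\|\le K$, it is a uniform limit of traces of polynomials in $a,b$.
2. For matrices, it changes by at most $\varpi(\delta)$ when both arguments move by at most $\delta$ in $\|\cdot\|_1$. Here $\varpi$ is continuous, independent of the dimension, and zero at zero.

By property 1 and the limit (2.3), property 2 also holds for densities of the form $\Lambda(h)+1-\mathrm{Tr}\,h$.

The trace distance is regular. So are $Q_\alpha$ and $\tilde Q_\alpha=\|a^{1/2}b^{(1-\alpha)/2\alpha}\|_{2\alpha}^{2\alpha}$ in the ranges of Theorem 5. For these, property 1 follows from polynomial approximation, and property 2 from Hölder's inequality and (2.2).

**Lemma 6.** *If $\Delta$ is regular and $k=o(d)$, then $\mathcal E(\Delta)\to0$.*

*Proof.* Fix an integer $r$ and $\varepsilon\in(0,1)$. We may assume $k\ge2r$. For an isometry $U:\mathbb C^{2r}\to\mathbb C^d$, let $W_U(h)=d_A\mathrm{Tr}_BUhU^\dagger$. For $h\ge0$ with $\mathrm{Tr}\,h\le1$, put $W_U^+(h)=W_U(h)+1-\mathrm{Tr}\,h$. Define $W^+$ and $\Lambda^+$ in the same way.

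Let $\mathcal A$ be the set of $U$ such that
$$\big|\Delta(W_U^+(h),W_U^+(h'))-\Delta(\Lambda^+(h),\Lambda^+(h'))\big|\le\varepsilon,\qquad\|W_U(P)-\mathrm{Tr}P\|_1\le2\sqrt{cr},\tag{4.1}$$
for all such $h,h'$ and all projections $P$ of rank at most $r$. At fixed $r$, each moment in (2.3) converges uniformly for bounded $h_i$, by multilinearity. Also $\|\Lambda(P)-\mathrm{Tr}P\|_2^2\le cr$. Hence the Haar measure of $\mathcal A$ tends to one.

We now use concentration for Haar isometries [20]. If a set has measure at least $\frac12$, the isometries farther than $\varepsilon$ from it in operator norm have measure at most $2e^{-\gamma d\varepsilon^2}$, with $\gamma>0$ absolute.

The isometries $E:\mathbb C^{2r}\to\mathbb C^k$ have an $\varepsilon$-net of size at most $(3/\varepsilon)^{4kr}=e^{o(d)}$, and each fixed $VE$ is Haar distributed. Thus, w.h.p., *every* $VE$ is within $2\varepsilon$ of $\mathcal A$. Moreover,
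$$\|W_U(h)-W_{U'}(h)\|_1\le2\|U-U'\|\,\mathrm{Tr}\,h\qquad(h\ge0).\tag{4.2}$$
It follows that $\|W(P)-\mathrm{Tr}P\|_1\le2\sqrt{cr}+4\varepsilon r$ for every projection $P$ of rank at most $r$ in the code.

Given a state $\omega$, let $h$ be the part containing its $r$ largest eigenvalues. The operator $r(\omega-h)$ lies between $0$ and $1$ and has trace at most $r$. It is therefore a convex combination of projections of rank at most $r$. Hence
$$\|W(\omega)-W^+(h)\|_1\le2\sqrt{c/r}+4\varepsilon,\qquad\|\Lambda(\omega)-\Lambda^+(h)\|_1\le\sqrt{c/r}.$$
For two states, the parts $h,h'$ are supported in a common subcode of dimension $2r$. Applying (4.1) and (4.2) there gives, w.h.p.,
$$\mathcal E(\Delta)\le\varepsilon+2\varpi\big(2\sqrt{c/r}+8\varepsilon\big).$$
Since $r$ and $\varepsilon$ are arbitrary, the lemma follows. ∎

*Proof of Theorem 5.* Suppose $k=o(d)$. Lemma 6 covers $T$, $Q_\alpha$ and $\tilde Q_\alpha$, and hence $F$. Convexity and (3.7) give $T^c\le T_0<1$ for all pairs. By (2.1), $Q_\alpha$ and $\tilde Q_\alpha$ are then uniformly bounded away from zero w.h.p., so we may take logarithms.

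For the converse, pass to a subsequence and a subcode so that $k/d\to\kappa\in(0,1)$. Let $\Pi=VV^\dagger$, $e_1=|1\rangle_A|1\rangle_B$ and $e_2=|1\rangle_A|2\rangle_B$. Then $\langle e_i|\Pi|e_j\rangle\to\kappa\delta_{ij}$.

Consider the components of $\Pi e_1,\Pi e_2$ orthogonal to $e_1$ and $e_2$. Their Gram matrix tends to $\kappa(1-\kappa)$ times the identity, and their joint law is invariant under unitaries fixing $e_1,e_2$. The unit code vectors defined by $V\psi_i=\Pi e_i/|\Pi e_i|$ therefore satisfy
$$V\psi_i=\sqrt\kappa\,e_i+\sqrt{1-\kappa}\,\zeta_i+o(1),$$
for a suitably coupled Haar orthonormal pair $\zeta_1,\zeta_2$ in $\mathbb C^d$.

The cross term $\mathrm{Tr}_B|e_i\rangle\langle\zeta_i|$ has trace norm $|\langle i|_B\,\zeta_i|\to0$. Up to $o(1)$ in trace norm, the reduced states are thus
$$\kappa|1\rangle\langle1|+(1-\kappa)\,\mathrm{Tr}_B|\zeta_i\rangle\langle\zeta_i|.$$
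Their trace distance tends to $(1-\kappa)T_0$. Since $\langle\psi_1|\psi_2\rangle\to0$, the prediction tends to $T_0>0$.

Now let $Q$ be $Q_\alpha$ or $\tilde Q_\alpha$, and let $q_0$ be its predicted value at $t=0$. We have $q_0<1$, by Jensen's inequality in the Petz case and by (2.1) in the sandwiched case. Joint concavity and regularity give $Q\ge\kappa+(1-\kappa)q_0-o(1)$ for our pair. So the error stays bounded away from zero for every measure in the theorem. ∎

### 4.2 Relative entropy and orders above one

These measures are sensitive to small eigenvalues, and their formulas fail for much smaller codes. Recall that
$$m=d_B-d_A+2-k,\qquad H(c)=-c\log c-(1-c)\log(1-c).$$
Let $\omega_0=1/k$ be the maximally mixed code state.

**Theorem 7.** *Let $0<c<1$.*

*(a) We have $\mathcal E(D)\to0$ if and only if $m\to\infty$. For fixed $m\ge1$,*
$$\max_\psi\Big[D\big(W(\omega_0),W(\psi)\big)-D^c(\omega_0,\psi)\Big]\longrightarrow\frac{H(c)}{c\,m}.\tag{4.3}$$

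*(b) Let $\Delta$ be $D_\alpha$ or $\tilde D_\alpha$ with $\alpha>1$, and fix $\delta>0$. Then $\mathcal E(\Delta)\to0$ if $m\ge(\alpha-1+\delta)H(c)d_B/\log d_B$, and $\mathcal E(\Delta)\to\infty$ if $m\le(\alpha-1-\delta)H(c)d_B/\log d_B$.*

The proof uses the next proposition, which is proved in Appendix A. Let $\lambda_*$ be the smallest eigenvalue of $W(\psi)$ over all pure code states.

**Proposition 8.** *Let $0<c<1$ and $1\le m=o(d_B)$. There are constants $\varepsilon,K>0$, depending only on $c$, such that w.h.p. every $W(\psi)$ has norm at most $K$ and at most one eigenvalue below $\varepsilon$. Moreover,*
$$\log\frac1{\lambda_*}=(1+o(1))\,\frac{H(c)\,d_B}m.\tag{4.4}$$

*Proof of Theorem 7.* The $d_A\times d_B$ matrices of rank less than $d_A$ form a projective variety of codimension $d_B-d_A+1$. If $m\le0$, the code must meet this variety, a dimension count used in Ref. [21]. Some $W(\psi)$ is then singular, while the density of a fixed code vector is almost surely invertible. All the errors in the theorem are infinite in this case.

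For the remaining claims we may assume $1\le m=o(d_B)$, enlarging the code for the convergence statements if necessary. Take $\varepsilon\le(1-\sqrt c)^2$ and $K\ge(1+\sqrt c)^2$ in Proposition 8.

Define clipped functions $D^\circ,Q^\circ_\alpha,\tilde Q^\circ_\alpha$ by replacing $a$ with $\min(a,K)$ and $b$ with $\min(\max(b,\varepsilon),K)$ in the formulas of Section 2.1. They are uniform limits of traces of polynomials in the clipped variables. Each clipping map $f$ is $2\sqrt K$-Lipschitz as a function of the square root of its argument, so (2.2) gives
$$\|f(a)-f(a')\|_2\le2\sqrt K\,\|a-a'\|_1^{1/2}.$$
The clipped functions are therefore regular, and Lemma 6 applies to them. By (2.4), clipping does not change the predictions.

It remains to bound the effect of clipping on $a=W(\omega)$ and $b=W(\omega')$. Since $a,b\le K$,
$$\begin{aligned}0\le D-D^\circ&=\tau\big[a\,(\log(\varepsilon/b))_+\big]\le K\,\tau\big[(\log(\varepsilon/b))_+\big],\\ 0\le Q_\alpha-Q_\alpha^\circ&\le K^\alpha\,\tau\big[(b^{1-\alpha}-\varepsilon^{1-\alpha})_+\big],\\ 0\le\tilde Q_\alpha^{1/\alpha}-(\tilde Q^\circ_\alpha)^{1/\alpha}&\le K\,\tau\big[(b^{1-\alpha}-\varepsilon^{1-\alpha})_+\big]^{1/\alpha}.\end{aligned}\tag{4.5}$$
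The last line uses the triangle inequality for $\tilde Q_\alpha^{1/\alpha}=\|a^{1/2}b^{(1-\alpha)/\alpha}a^{1/2}\|_\alpha$, together with $(x-y)^\alpha\le x^\alpha-y^\alpha$ for $x\ge y\ge0$.

The traces on the right are convex in $b$, so they are largest when $\omega'$ is pure. At most one eigenvalue then contributes. They are thus at most $\log(1/\lambda_*)/d_A$ in the first line and $\lambda_*^{1-\alpha}/d_A$ in the others. Equation (4.4) now proves both convergence statements.

For the lower bounds, note that $d_A\mathrm{Tr}_B\,G\omega_0G^\dagger$ is a normalized Wishart matrix with $kd_B\gg d_A$ samples. Together with $\|G^\dagger G-1\|\to0$, this gives $\|W(\omega_0)-1\|\to0$.

By the equality in (4.5), the left side of (4.3) is then $(1+o(1))\log(\varepsilon/\lambda_*)/d_A+o(1)$, which proves (4.3). If $m\not\to\infty$, some subsequence has either $m\le0$ or constant $m\ge1$. This completes (a).

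Finally, take $\omega=\omega_0$ and let $\omega'$ attain $\lambda_*$. Both $Q_\alpha$ and $\tilde Q_\alpha$ are at least $(1-o(1))\lambda_*^{1-\alpha}/d_A$. By (4.4), this diverges under the second hypothesis of (b), while the predictions stay bounded by (2.4). ∎

## 5 Distinguishing black hole microstates

In the fixed-area and evaporation models of Refs. [1, 8, 22], a code of bulk states is described by a random map into $A\otimes B$. For fixed-area states, $\log d_A$ and $\log d_B$ are the areas of the two competing extremal surfaces in units of $4G_N$. For an evaporating black hole, $A$ is the radiation and $\log d_B$ is the remaining black hole entropy. We take this description as given, and our statements concern the random isometry.

Ref. [1] estimated the error exponent for discriminating many independently sampled microstates, using a normal approximation. Theorem 5 gives the exponent even when the microstates are chosen after the code is known. For a finite family of states, the optimal exponent is the multiple Chernoff distance $\min_{i\ne j}[-\log\inf_{0<\alpha<1}Q_\alpha]$, with $Q_\alpha$ evaluated on the pair $i,j$ [23].

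**Corollary 9.** *Let $k=o(d_Ad_B)$. Uniformly over all orthonormal families of at least two code vectors, the multiple Chernoff distance on $A$ tends to $-2\log\int\sqrt\lambda\,d\mu_c$.*

*Proof.* For orthogonal states, $Q^c_\alpha=p_0(\alpha)p_0(1-\alpha)$ is smooth on $(0,1)$ and stationary at $\frac12$. Apply Theorem 5 at $\alpha=\frac12$ and $\alpha=\frac12\pm\delta$. The two chords of $\alpha\mapsto Q_\alpha$ have slopes $O(\delta)+o(1)$, uniformly over orthogonal pairs. This function is convex, so its infimum is within $O(\delta)+o(1)$ of $p_0(\frac12)^2$. Let $\delta\to0$. ∎

Theorems 5 and 7 show that before the Page time, at fixed $c<1$, the different measures tolerate very different codes. Fidelities and trace distances are uniformly predictable until $\log k$ comes within a bounded amount of $\log d_A+\log d_B$. Relative entropies stop being uniformly predictable already at $\log k=\log d_B+\log(1-c)+o(1)$.

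## 6 Discussion

The thresholds have two different causes. Below order one, the formulas fail when the code is large enough to contain states with a finite overlap with a product vector. At order one and above, they fail when a single Schmidt coefficient can be made small enough, which happens before any code state loses rank.

Several questions remain open. We have kept $c$ fixed and have not given rates of convergence. Theorem 7 does not cover $c=1$, and part (b) locates its threshold only to leading order in $m$. For nonorthogonal or mixed states, the sandwiched limits of general order are determined by (2.3), but we have not reduced them to explicit integrals. It would also be interesting to find the corresponding thresholds for random tensor networks.

## A The smallest Schmidt coefficients

We prove Proposition 8. Here $k=(1-c+o(1))d_B$. Since $\|G^\dagger G-1\|\to0$, we have $V\psi=(1+o(1))G\psi'$ uniformly, where the factor is a scalar and $\psi\mapsto\psi'$ is a bijection of the unit sphere. We may therefore replace $V$ by $G$.

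The eigenvalues of $W(\psi)$ are then those of the quadratic form $x\mapsto|\Gamma(x\otimes\psi)|^2$. Here $\Gamma:\mathbb C^{d_A}\otimes\mathbb C^k\to\mathbb C^{d_B}$ has independent complex Gaussian entries of variance $1/d_B$. In particular, $\lambda_*=\min|\Gamma z|^2$ over unit product vectors $z$.

Let $dz$ be the uniform probability measure on these vectors, taken modulo phases. For fixed $z$,
$$\Pr(|\Gamma z|^2\le s)\le\frac{(d_Bs)^{d_B}}{d_B!}\le(es)^{d_B}.\tag{A.1}$$
Put
$$n=d_A+k-2=d_B-m,\qquad N=\binom n{d_A-1}.$$
Stirling's formula gives $\log N=(H(c)+o(1))d_B$.

**The largest eigenvalue.** For fixed $\psi$, the standard Gaussian norm bound [20] gives $\|\Gamma(\cdot\otimes\psi)\|\le6$, except with probability $e^{-4d_B}$. A $\frac12$-net with at most $25^k$ points then shows that, w.h.p.,
$$|\Gamma(x\otimes\psi)|\le12\,|x|\,|\psi|\quad\text{for all }x,\psi.\tag{A.2}$$

**The second smallest eigenvalue.** Suppose some $W(\psi)$ has two eigenvalues below $\varepsilon$. Then there are orthonormal $x_1,x_2$ with $|\Gamma(x_i\otimes\psi)|^2\le\varepsilon$. Choose $\sqrt\varepsilon$-nets of the orthonormal pairs and of the unit vectors $\psi$. Their product has at most $(9/\varepsilon)^{2d_A+k}$ points.

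By (A.2), some net point has $|\Gamma(x_i\otimes\psi)|^2\le625\varepsilon$ for both $i$. At a fixed net point these two Gaussian vectors are independent. By (A.1), the probability is at most $C_0^{d_B}\varepsilon^{2(d_B-d_A)-k}$, with $C_0$ absolute. The exponent of $\varepsilon$ is $(1-c+o(1))d_B$, so the bound tends to zero for a small constant $\varepsilon$.

**Upper bound on $\lambda_*$.** Fix $\delta\in(0,1)$ and set $\beta=N^{-(1-\delta)/m}$, which tends to zero. Let
$$I=\int e^{-d_B|\Gamma z|^2/\beta}\,dz.$$
Gaussian integration gives $\mathbb EI=(1+1/\beta)^{-d_B}$ and
$$\frac{\mathbb EI^2}{(\mathbb EI)^2}=\iint\Big(1-\frac{|\langle z|z'\rangle|^2}{(1+\beta)^2}\Big)^{-d_B}dz\,dz'=\sum_{j\ge0}\frac{u_j}{(1+\beta)^{2j}},\qquad u_j=\frac{(d_B)_j\,j!}{(d_A)_j(k)_j}.$$
Here $(x)_j$ is the rising factorial. We used the fact that the $j$th moment of a squared overlap in $\mathbb C^p$ is $j!/(p)_j$.

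Fix a large constant $L$. The sign of $u_{j+1}-u_j$ is that of $(m-1)j+d_B-d_Ak$, which is negative for $j\le Ld_B$ once the dimensions are large. The terms with $1\le j\le Ld_B$ therefore sum to at most $u_1+Ld_Bu_2=O(1/d_B)$.

For the remaining terms, put $v_j=\frac{(n+1)_j\,j!}{(d_A)_j(k)_j}$. Then
$$\frac{u_j}{v_j}=\prod_{i=1}^{m-1}\frac{n+i+j}{n+i}\le\binom{j+m-1}{m-1},\qquad\frac{v_j}{v_{j+1}}=1+\frac{(d_A-1)(k-1)}{(n+1+j)(j+1)},\qquad\lim_{j\to\infty}v_j=\frac1N.$$
Thus $v_j\le N^{-1}e^{d_Ak/j}\le N^{-1}e^{d_B/L}$ for $j>Ld_B$. These terms sum to at most
$$N^{-1}e^{d_B/L}\big[1-(1+\beta)^{-2}\big]^{-m}\le N^{-1}e^{d_B/L}\beta^{-m}=N^{-\delta}e^{d_B/L},$$
which tends to zero for large $L$.

By Chebyshev's inequality, $I\ge\frac12\mathbb EI$ w.h.p. Since $I\le e^{-d_B\lambda_*/\beta}$, it follows that $\lambda_*\le\beta[1+\log(1+1/\beta)]$. Hence
$$\log(1/\lambda_*)\ge(1-\delta-o(1))\,\frac{\log N}m.\tag{A.3}$$

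**Lower bound on $\lambda_*$.** For $z=x\otimes\psi$, define
$$J_z(u,w)=\Gamma(u\otimes\psi+x\otimes w),\qquad u\perp x,\quad w\perp\psi.$$
For fixed $z$, this is a $d_B\times n$ Gaussian matrix, and $n/d_B\to1$. Fix $\eta\in(0,1)$ and put $\ell_\eta=\int\log(\eta+\lambda)\,d\mu_1$. Note that $\ell_\eta\to-1$ as $\eta\to0$.

By the Marchenko–Pastur law, $\log\det(\eta+J_z^\dagger J_z)$ has mean $(\ell_\eta+o(1))d_B$. It is $\eta^{-1/2}$-Lipschitz in the standardized Gaussian entries. It therefore exceeds its mean by $\eta d_B$ with probability at most $e^{-\eta^3d_B^2}$.

If $x$ and $\psi$ move by at most $\theta$, their orthogonal complements can be carried along by unitaries within $\theta$ of the identity. By (A.2), the singular values of $J_z$ then move by $O(\theta)$. A net of size $e^{O_\eta(d_B)}$ now shows that, w.h.p.,
$$\log\det(\eta+J_z^\dagger J_z)\le(\ell_\eta+3\eta)d_B\quad\text{for all }z.\tag{A.4}$$

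Now set $\beta=N^{-(1+\delta)/m}$ and $s=(1+2\sqrt\eta)^2\beta$. Assume (A.2) and (A.4), and suppose that $|\Gamma z_0|^2\le\eta\beta$ for some $z_0=x\otimes\psi$. Consider the normalized vectors $z\propto(x+u)\otimes(\psi+w)$ for which $\zeta=(u,w)$ lies in the ellipsoid
$$\langle\zeta|\,\eta+J_{z_0}^\dagger J_{z_0}\,|\zeta\rangle\le\beta.$$
They satisfy $|\zeta|^2\le\beta/\eta\to0$, and for large dimensions
$$|\Gamma z|\le\sqrt{\eta\beta}+\sqrt\beta+12\beta/\eta\le\sqrt s.$$

The ellipsoid has volume $\pi^n\beta^n/[n!\det(\eta+J_{z_0}^\dagger J_{z_0})]$. In these coordinates, $dz$ has density
$$\frac{(d_A-1)!\,(k-1)!}{\pi^n}\,(1+|u|^2)^{-d_A}(1+|w|^2)^{-k}.$$
The set $\{z:|\Gamma z|^2\le s\}$ therefore has measure at least $N^{-1}\beta^ne^{-(\ell_\eta+3\eta+o(1))d_B}$.

By (A.1), the expected measure of this set is at most $(es)^{d_B}$. Markov's inequality bounds the probability of our assumptions by
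$$N\beta^m\exp\Big[\big(1+\ell_\eta+3\eta+2\log(1+2\sqrt\eta)+o(1)\big)d_B\Big].$$
Since $N\beta^m=N^{-\delta}$, this tends to zero when $\eta$ is small enough. Thus $\lambda_*>\eta N^{-(1+\delta)/m}$ w.h.p. As $\delta$ is arbitrary and $(\log N)/m\to\infty$, this and (A.3) prove (4.4). ∎
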